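# A Short Proof That 2-SCP Equals SCP for Anonymous Deterministic Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction fee mechanism is $c$-side-contract-proof ($c$-SCP) if the miner and at most $c$ bidders can never gain by deviating together. It is SCP if this holds for every $c$. Gafni [3] showed that 2-SCP implies SCP for deterministic, anonymous, individually rational and burn-balanced mechanisms with consistent tie-breaking. We give a short proof, which does not need the tie-breaking assumption. It rests on two facts: total utility is supermodular in the bids, and among any three bidders who change their bids, two move in the same direction. We also show that the statement fails if anonymity is relaxed to allow tie-breaking by index, even with consistent tie-breaking, and that a two-sided form of consistency restores it.

## 1 Introduction

A blockchain sells space in each block through a transaction fee mechanism (TFM). The mechanism decides which bids are confirmed, what they pay, and how much of the payment is burned. The miner who runs it is self-interested and can make side agreements with bidders. Chung and Shi [2] measure resistance to such agreements by the number $c$ of bidders involved, which gives the hierarchy of $c$-SCP classes.

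The first two levels of this hierarchy differ. The main theorem of Gafni [3, Theorem 3.14] is that all levels from the second onward coincide. Its proof uses eleven lemmas to reorder a large collusion, split it into a three-phase sequence of single moves, and extract a small collusion from one of them.

> **Question:** Is there a direct reason why two bidders are enough?

We give one. Our proof has three short lemmas and uses no outside results. It works in the model of [3], where mechanisms are deterministic, anonymous, individually rational and burn-balanced, and it covers both active and passive miners. It makes no use of the consistent tie-breaking assumption, whose removal is the first open question of [3].

Two points about this model need care. First, anonymity as defined in [3] forces equal bids to be treated equally, although some examples there break ties by index. Second, [3] mentions randomized rules, although its arguments concern deterministic ones. Section 4 shows that the theorem is false under either broader reading. It also adapts our proof to non-anonymous mechanisms under tie-breaking conditions that the usual first-price auction satisfies.

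### 1.1 Related Work

#### 1.1.1 Collusion in TFMs

Roughgarden [6] made collusion-resistance a design goal for TFMs, and Chung and Shi [2] defined $c$-SCP. The discount auction of Chung, Roughgarden and Shi [1] separates 1-SCP from 2-SCP; see [3, Section 3].

The closest work is [3], which contains the only earlier proof of the theorem that we know of. We borrow two devices from it. We treat fake bids as colluders of value zero, and we classify the bidders who move by their direction and their final status.

#### 1.1.2 Tools from Mechanism Design

Lemma 3.1 applies Myerson's payment argument [4] to a coalition, as is common in the TFM literature since [2]. It concludes that no bidder can affect another's utility. Schummer [7] proved a conclusion of this kind for bribe-proof rules, and Shi, Chung and Wu [8, Section 5.1.2] use one for TFMs that are also incentive-compatible for users. Lemma 3.4 of [3] is a weaker statement in the same direction.

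The first two parts of Proposition 4.3 follow the classical route from non-bossiness to group strategyproofness, as in Pápai [5].

### 1.2 An Overview of Our Proof

We study one function: the total utility $W$ of the miner and all bidders under honest bidding.

(i) When one bid changes, the joint utility of that bidder and the miner follows a formula determined by the bidder's critical bid. Adding a second bidder to the coalition gives the same formula, so the second bidder's utility does not change. Every collusion can therefore be evaluated using $W$.

(ii) Raising one bid cannot raise another bidder's critical bid. Otherwise the two would compete for a slot, and the mechanism would have to separate them even when they bid the same amount. Hence $W$ is supermodular.

(iii) If three or more bids change, two of them change in the same direction. Supermodularity in these two bids reduces the collusion to ones in which fewer bids change.

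## 2 Model and Preliminaries

We use the model of [3]. Each bidder has one transaction and a value in $\mathbb R_+$ for its confirmation. We write $t^+=\max\{t,0\}$.

### 2.1 Transaction Fee Mechanisms

**Definition 2.1 (TFM).** For every $n$ and every bid vector $b\in\mathbb R_+^n$, a TFM specifies confirmations $a(b)\in\{0,1\}^n$, payments $p(b)$ and burns $\beta(b)$, such that
$$0\le \beta_i(b)\le p_i(b)\le b_i\,a_i(b).$$
Thus our TFMs are deterministic, burn-balanced and individually rational. We call $a_i(b)$ the *status* of bidder $i$.

A TFM is *anonymous* if $a$, $p$ and $\beta$ commute with permutations of the bids. We use only one consequence: **equal bids have equal status**. This holds because swapping two equal bids leaves $b$ unchanged.

**Definition 2.2 (Honest Utilities).** The miner's revenue, the utility of bidder $i$, and the joint utility of the miner and a set $C$ of bidders are
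$$R(b)=\sum_i\big(p_i(b)-\beta_i(b)\big),\qquad u_i(b)=b_i\,a_i(b)-p_i(b),\qquad W_C(b)=R(b)+\sum_{i\in C}u_i(b).$$
We write $W$ when $C$ contains all bidders.

A zero bid pays nothing and has $u_i=0$. As in [3], zero bids represent absent bids, so appending them changes neither $R$ nor any $u_i$. Appendix A shows that the main theorem holds even without this convention.

**Definition 2.3 ($c$-SCP).** Let $v\in\mathbb R_+^n$ be the true values, and let $C$ be a possibly empty set of bidders. In a *collusion*, the members of $C$ bid arbitrarily and the other bidders bid their values. An *active* miner may also omit bids, replacing them by $0$, and append a set $F$ of fake bids. A *passive* miner does neither.

Put $v_i=0$ for $i\in F$. If $y$ is the resulting bid vector, the colluders obtain
$$R(y)+\sum_{i\in C\cup F}\big(v_i\,a_i(y)-p_i(y)\big).\tag{1}$$
The collusion is *beneficial* if this exceeds $W_C(v)$. A TFM is *$c$-SCP* if no collusion with $|C|\le c$ is beneficial, and *SCP* if no collusion is beneficial.

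## 3 Every anonymous 2-SCP mechanism is SCP

Fix a 2-SCP TFM. The three lemmas below concern a fixed number of bids and use only passive collusions.

Suppose $x$ and $y$ agree outside $C$. If the values are $x$ and the coalition changes the bids to $y$, it obtains $W_C(y)+a(y)\cdot(x-y)$. So 2-SCP gives
$$W_C(x)-W_C(y)\ \ge\ a(y)\cdot(x-y)\qquad\text{if } |C|\le2.\tag{2}$$
Adding the same inequality with $x$ and $y$ exchanged gives the familiar monotonicity condition
$$\big(a(x)-a(y)\big)\cdot(x-y)\ \ge\ 0\qquad\text{if $x,y$ differ in at most two bids.}\tag{3}$$
In particular, $a_i$ is nondecreasing in $b_i$. So there is a *critical bid* $\theta_i(b_{-i})\in[0,\infty]$ such that bidder $i$ is confirmed above it and unconfirmed below it.

**Lemma 3.1 (2-SCP $\Rightarrow$ No Externalities).** *Each utility $u_j(b)$ depends only on $b_j$. Moreover, for every $C$ and every $i\in C$,*
$$W_C(b)=W_C(0,b_{-i})+\big(b_i-\theta_i(b_{-i})\big)^+.\tag{4}$$

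*Proof.* Fix $b_{-i}$ and suppress it from the notation. First let $|C|\le 2$. For $s<t$, applying (2) in both directions gives
$$a_i(s)\,(t-s)\ \le\ W_C(t)-W_C(s)\ \le\ a_i(t)\,(t-s).$$
Thus $W_C$ is continuous in $b_i$, is constant below $\theta_i$, and has slope $1$ above $\theta_i$. This is (4).

Subtracting (4) for $\{i\}$ from (4) for $\{i,j\}$ shows that $u_j$ does not depend on $b_i$, for any $j\ne i$. Adding these constant terms to $W_{\{i\}}$ gives (4) for every $C\ni i$. $\square$

**Lemma 3.2 (Supermodularity).** *Suppose the TFM is anonymous. Then $\theta_i$ is nonincreasing in each other bid $b_j$. Consequently, as a function of $(b_i,b_j)$ with the remaining bids fixed, $W$ satisfies*
$$W(s,t)+W(s',t')\ \ge\ W(s',t)+W(s,t')\qquad\text{for } s<s',\ t<t'.\tag{5}$$

*Proof.* Suppose $t<t'$ but $\theta_i(t)<\theta_i(t')$. Choose
$$\theta_i(t)<s<r<s'<\theta_i(t').$$
Bidder $i$ is confirmed at $(s,t)$ and unconfirmed at $(s',t')$. Both bids rise between these points, so (3) forces $a_j$ to rise. The statuses $(a_i,a_j)$ are therefore $(1,0)$ at $(s,t)$ and $(0,1)$ at $(s',t')$.

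At $(r,r)$ the two statuses are equal. If they are $(0,0)$, then (3) for $(r,r)$ and $(s,t)$ gives $s\ge r$. If they are $(1,1)$, then (3) for $(r,r)$ and $(s',t')$ gives $r\ge s'$. Both are contradictions, which proves the first claim.

Now take any $s<s'$. By (4), $W(s',t)-W(s,t)$ is the length of the part of $[s,s']$ above $\theta_i(t)$. This is nondecreasing in $t$, which gives (5). $\square$

**Lemma 3.3 (Two of Three Move Together).** *Suppose the TFM is anonymous. Then for all bid vectors $x,y$,*
$$W(x)-W(y)\ \ge\ a(y)\cdot(x-y).$$

*Proof.* Fix $y$ and let
$$G(x)=W(x)-W(y)-a(y)\cdot(x-y).$$
Call bidder $i$ a *winner* if $a_i(y)=1$, and a *loser* otherwise. By (4), $W$ has slopes $0$ and $1$ in each coordinate. Hence $G$ is everywhere nonincreasing in the winners' coordinates and nondecreasing in the losers' coordinates.

Call $i$ a *mover* if $x_i\ne y_i$. We prove $G(x)\ge0$ by induction on the number of movers. For at most two movers this is (2), since the other bidders' utilities cancel by Lemma 3.1.

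Suppose there are at least three movers. Write $x^i$ for $x$ with coordinate $i$ reset to $y_i$, and $x^{ij}$ for $x$ with both $i$ and $j$ reset.

*Case 1: some winner has $x_i<y_i$, or some loser has $x_i>y_i$.* Then $G(x)\ge G(x^i)\ge0$, by monotonicity and induction.

*Case 2: every moving winner has $x_i>y_i$, and every moving loser has $x_i<y_i$.* Choose two movers $i,j$ for which $x_i-y_i$ and $x_j-y_j$ have the same sign. Since $G-W$ is affine, $G$ also satisfies (5), so
$$G(x)\ \ge\ G(x^i)+G(x^j)-G(x^{ij}).$$
By induction, $G(x^i)\ge 0$ and $G(x^j)\ge0$. By monotonicity, $G(x^{ij})\le G(y)=0$. Hence $G(x)\ge0$. $\square$

**Theorem 3.4 (Gafni's Theorem, Without Consistent Tie-Breaking).** *A deterministic, anonymous, individually rational and burn-balanced TFM is 2-SCP if and only if it is SCP. This holds in both the active and the passive miner model.*

*Proof.* SCP implies 2-SCP by definition. Conversely, assume 2-SCP, and take a collusion with values $v$, coalition $C$, fake bids $F$ and final bids $y$. Let $x$ agree with $v$ on $C\cup F$ and with $y$ elsewhere.

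By Lemma 3.1, the bidders outside $C\cup F$ have the same utilities at $x$ and $y$. So Lemma 3.3 bounds the colluders' utility (1) as follows:
$$W_{C\cup F}(y)+a(y)\cdot(x-y)\ \le\ W_{C\cup F}(x)\ =\ W_C(x).$$
The equality holds because $x$ is zero on $F$.

If the miner is passive, then $x=v$ and we are done. If the miner is active, then $x$ arises from $v$ by appending zeros and omitting bids outside $C$. The miner can do this alone, so $R(x)\le R(v)$. Also $u_i(x)=u_i(v)$ for $i\in C$, by Lemma 3.1. Thus $W_C(x)\le W_C(v)$, and the collusion is not beneficial. $\square$

## 4 Consequences for Tie-Breaking by Index

The proof of the main theorem is complete. We now consider mechanisms that may treat equal bids differently. Call a TFM *weakly anonymous* if it sorts the bids, using indices only to order equal ones, and then decides from the sorted list. This is the symmetry notion of [8].

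**Definition 4.1 (Consistent Tie-Breaking).** Let $b,b'$ differ only in the bid of $i$. Tie-breaking is *consistent* [3, Definition 2.5] if, whenever $i$ is unconfirmed in both, every $j$ with $u_j(b)=u_j(b')=0$ has the same status in both. We call it *two-sided consistent* if this also holds whenever $i$ is confirmed in both.

**Proposition 4.2 (Weak Anonymity Is Not Enough).** *For every $c\ge2$, there is a weakly anonymous TFM with consistent tie-breaking that is $c$-SCP but not $(c+1)$-SCP, in either miner model.*

*Proof.* Sort the positive bids in decreasing order, breaking ties by index. Confirmed bidders pay their bids.

- If the first $c+1$ bids exist and all equal $1$, confirm them and burn $1/(c+1)$ from each payment. Call such a vector *special*.
- Otherwise, confirm the first $c$ positive bids, or all of them if there are fewer, and burn nothing.

Replacing an unconfirmed bid by $0$ changes neither whether the vector is special nor who is confirmed. So tie-breaking is consistent.

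Let $T(v)$ be the sum of the $c$ highest values. Under honest bidding, every $u_i$ is $0$ and $R(v)=T(v)$, whether or not $v$ is special. In a collusion, (1) equals the total true value of the confirmed bids minus the total burn. If the final vector is not special, this is at most $T(v)$. If it is special and $|C|\le c$, some confirmed bid lies outside $C$. That bid is fake or truthful, so its value is at most $1$, which the burn offsets. The other $c$ values sum to at most $T(v)$. Hence the TFM is $c$-SCP.

On the other hand, the miner and $c+1$ bidders of value $2$ obtain $2c$ honestly. If all these bidders bid $1$, they obtain $2(c+1)-1>2c$. $\square$

For $c=2$, the decomposition of [3] ends with a step of the form $(2,1,1)\to(1,1,1)$. A confirmed bid falls to the level of an unconfirmed one, a case that [3, Lemma 3.6] does not cover.

The bounds above hold for any priority order on the bidders. Drawing that order uniformly at random gives a randomized mechanism that is anonymous in distribution, and is $c$-SCP but not $(c+1)$-SCP in expected utility. So Theorem 3.4 also needs determinism.

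Our induction does apply to well-behaved tie-breaking by index.

**Proposition 4.3 (Without Anonymity).** *Consider a deterministic 2-SCP TFM, not necessarily anonymous, in either miner model.*

1. *If its tie-breaking is two-sided consistent, it is SCP.*
2. *If its tie-breaking is consistent and it never confirms more than two bids, it is SCP.*
3. *With no tie-breaking assumption, the final vector $y$ of any beneficial collusion has $y_j=\theta_j(y_{-j})$ for at least three indices $j$.*

*Proof.* Theorem 3.4 relies on anonymity only through Case 2 of Lemma 3.3, and it applies that lemma only with $y$ the final vector. It suffices to redo this case.

For parts 1 and 2, run the induction over all pairs $(x,y)$ at once. Pick a mover $i$. In part 2, pick a loser, which is possible because there are at least three movers. Let $y'=(x_i,y_{-i})$. This raises a winner or lowers a loser, so $i$ keeps its status.

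Every other bidder keeps its utility, by Lemma 3.1. If that utility is positive, the bidder is confirmed at both $y$ and $y'$. If it is zero, the tie-breaking assumption preserves the bidder's status. So $a(y')=a(y)$, and (4) gives $W(y')-W(y)=a(y)\cdot(y'-y)$. Thus $y'$ defines the same function $G$ as $y$, and the pair $(x,y')$ has fewer movers.

For part 3, suppose at most two bids of $y$ are critical. Then some mover $j$ has $y_j\ne\theta_j(y_{-j})$. Choose $t$ strictly between these two quantities. In Case 2, $y_j$ then lies strictly between $t$ and $x_j$. By monotonicity, (4) and induction, respectively,
$$G(t,x_{-j})\ \le\ G(t,y_{-j})\ =\ 0\ \le\ G(y_j,x_{-j}).$$
By (4), $G$ is convex in coordinate $j$. Hence $G(x)\ge G(y_j,x_{-j})\ge0$, and no collusion ending at $y$ is beneficial. $\square$

First-price auctions with a burned reserve and ties broken by index are two-sided consistent for every block size. Part 2 supplies the implication that [3, Section 4] uses for single-item auctions.

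## 5 Discussion

Pairs of bidders play two roles in the proof. They show that no bidder affects another's utility and, under anonymity, that total utility is supermodular. Larger coalitions add nothing because a bid can move in only two directions. Without anonymity, a larger coalition can profit against a deterministic 2-SCP mechanism only by reaching a vector with three exactly critical bids.

Our argument establishes the equality of classes. We do not study the running time of finding a small collusion, which [3] also discusses.

### 5.1 Open questions

- *Discrete bids.* Lemmas 3.1 and 3.2 use a continuum of bids. What remains true when bids are multiples of a smallest unit?
- *Randomized mechanisms.* Which natural conditions on a randomized TFM make 2-SCP imply SCP?

## References

[1] H. Chung, T. Roughgarden and E. Shi. Collusion-Resilience in Transaction Fee Mechanism Design. EC 2024. arXiv:2402.09321.

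[2] H. Chung and E. Shi. Foundations of Transaction Fee Mechanism Design. SODA 2023. arXiv:2111.03151.

[3] Y. Gafni. A Small Collusion is All You Need. arXiv:2510.05986, 2025.

[4] R. B. Myerson. Optimal Auction Design. *Mathematics of Operations Research* 6 (1981), 58–73.

[5] S. Pápai. Strategyproof Assignment by Hierarchical Exchange. *Econometrica* 68 (2000), 1403–1433.

[6] T. Roughgarden. Transaction Fee Mechanism Design. EC 2021.

[7] J. Schummer. Manipulation through Bribes. *Journal of Economic Theory* 91 (2000), 180–198.

[8] E. Shi, H. Chung and K. Wu. What Can Cryptography Do for Decentralized Mechanism Design? ITCS 2023. arXiv:2209.14462.

## A Variations on the Active-Miner Model

Section 3 does not depend on this appendix. We show here that two modeling choices do not affect Theorem 3.4.

Let the TFM be anonymous and 2-SCP against a passive miner. Let $\tau_i=\theta_i(\mathbf 0)$ be the critical bid of $i$ when all other bids are zero. Since $R\ge0$ and $W(\mathbf 0)=0$, Lemma 3.1 gives
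$$u_i(b)=u_i(b_i,\mathbf 0)\ \le\ W_{\{i\}}(b_i,\mathbf 0)=(b_i-\tau_i)^+.\tag{6}$$

**Lemma A.1 (Passive 2-SCP Suffices).** *Under the zero-bid convention, an anonymous TFM that is 2-SCP against a passive miner is SCP against an active miner.*

*Proof.* The proof of Theorem 3.4 used active 2-SCP only to conclude that omissions do not raise $R$. By Lemma 3.1,
$$R(b)-R(0,b_{-i})=\big(b_i-\theta_i(b_{-i})\big)^+-u_i(b).$$
Lemma 3.2 gives $\theta_i(b_{-i})\le\tau_i$, so this is nonnegative by (6). $\square$

**Lemma A.2 (The Zero-Bid Convention Is Not Needed).** *Theorem 3.4 holds even if appending zero bids may change the outcome.*

*Proof.* Only the active model is affected. Write $\bar v$ for $v$ with a fixed number of zeros appended. It suffices to show $W_C(\bar v)\le W_C(v)$ for all $v$ and $C$, since omissions are handled as before.

Let $\tau_i$ and $\bar\tau_i$ refer to the shorter and the longer vectors. The miner and bidder $i$ cannot gain by appending zeros, so the last equality in (6) gives $(t-\bar\tau_i)^+\le(t-\tau_i)^+$ for all $t\ge 0$. Thus $\tau_i\le\bar\tau_i$. By Lemma 3.2, the critical bid of $i$ is then at most $\bar\tau_i$ at both lengths, whatever the other bids are.

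Lower each $v_i$ with $i\in C$ to $\min\{v_i,\bar\tau_i\}$, one at a time. By (4), this reduces $W_C(v)$ and $W_C(\bar v)$ by the same amount. Afterwards (6) gives $u_i(\bar v)=0$ for all $i\in C$. Since the miner alone cannot gain by appending zeros,
$$W_C(\bar v)=R(\bar v)\le R(v)\le W_C(v).\qquad\square$$
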